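\documentclass[a4paper,10pt]{article}
\usepackage[a4paper,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\di}{\operatorname{div}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bc}{\mathbf c}
\newcommand{\one}{\mathbf 1}
\newcommand{\Hm}{\mathcal H}

\title{The ball has the longest minimal partitions in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bogosel and Oudet proved that, among convex sets of given volume in $\R^d$, some set maximizes the least perimeter of a partition into $n$ cells with volume fractions $c_1,\dots,c_n$. They conjectured that this set is the ball. We prove that the ball is the unique convex maximizer as soon as $d$ exceeds a fixed power of $n+\log(1/\min_i c_i)$, and we give a quadratic stability estimate. The proof does not require knowing the minimal partitions of the ball. We also show that, without convexity, the conjecture fails in every dimension for two unequal cells.
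\end{abstract}

\section{Introduction}

In \cite{BO} Bogosel and Oudet ask which set of given volume is the most expensive to divide into cells of prescribed volumes. Let $B$ be the unit ball of $\R^d$ and $v_d$ its volume. For a bounded open set $\Omega\subset\R^d$ and positive fractions $\bc=(c_1,\dots,c_n)$ with $n\ge2$ and $\sum_i c_i=1$, put
\[
PI(\Omega,\bc)=\min\Big\{\sum_{i=1}^n\Per_\Omega(\omega_i):(\omega_i)\text{ partition of }\Omega,\ |\omega_i|=c_i|\Omega|\Big\},
\]
where $\Per_\Omega$ is the relative perimeter. The problem is
\begin{equation}\label{eq:problem}
\max_{|\Omega|=v_d}PI(\Omega,\bc).
\end{equation}
For two cells $PI(\Omega,(c,1-c))$ is twice the isoperimetric profile $I(\Omega,c)$.

The main theoretical result of \cite{BO} (Theorems 2.1 and 2.3) is that \eqref{eq:problem} has a solution in the class of convex sets. The solution is not identified there, but simulations lead to the conjecture that it is always the ball. For two cells this is the convex body isoperimetric conjecture, whose history is told in \cite{Morgan}. The closest earlier results concern two cells in the plane:
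\begin{itemize}[topsep=2pt,noitemsep]
\item Esposito, Ferone, Kawohl, Nitsch and Trombetti \cite{EFKNT} settle the case $c=1/2$, a question of P\'olya.
\item Berry et al.\ \cite{Berry} treat small areas and regular polygons.
\item Wang and Wang \cite{WW} treat domains symmetric about both axes and perturbations of the disk.
\end{itemize}
We know of no earlier proof of any case with three or more cells. For such partitions even the inner minimization is difficult; see \cite{CR} for three cells in the disk, and \cite{MN} and the recent preprint \cite{ZW} for clusters in Euclidean space and on the sphere.

This article identifies the convex maximizer for every $n$ and every $\bc$ in all sufficiently high dimensions. Denote the Fraenkel asymmetry by $\mathcal A(\Omega)=\min_z|\Omega\triangle(z+B)|/v_d$.

\begin{thm}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $\Lambda=n+\log(1/\min_ic_i)$ and $d\ge\Lambda^{C_0}$. Then every open convex set $\Omega\subset\R^d$ with $|\Omega|=v_d$ satisfies
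\[
PI(\Omega,\bc)\le\Big(1-\frac{\mathcal A(\Omega)^2}{\Lambda^{C_0}\,d}\Big)PI(B,\bc).
\]
In particular, balls are the only solutions of \eqref{eq:problem} among convex sets.
\end{thm}

The fractions need not be equal and may depend on $d$. For an absolute $\alpha>0$ and large $d$, the theorem covers up to $d^\alpha$ cells, with fractions as small as $\exp(-d^\alpha)$. The constant $C_0$ is not computed, and the theorem says nothing about dimensions two and three.

The proof transplants a minimal partition of $B$ into $\Omega$ after a random rotation. Choosing a balanced origin and averaging over directions is the idea behind Weinberger's bound for the Neumann eigenvalue \cite{Weinberger}. Three difficulties are specific to our problem:
\begin{itemize}[topsep=2pt,noitemsep]
\item The partition to be transplanted is not explicit. We use a radial map which lowers the average cost of every interface, whatever its shape.
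\item The volume constraints hold only on average. The cost of restoring them must stay below the gain, even when $\Omega$ is arbitrarily close to $B$. We estimate it with the sharp Hardy--Littlewood--Sobolev inequality.
\item These estimates require the moment of inertia of $\Omega$ to be close to that of $B$. The other sets are handled by a linear contraction or by the central limit theorem for convex sets.
\end{itemize}

{\bf Outline and summary of results.} Section \ref{sec:ball} collects properties of a minimal partition of the ball. Section \ref{sec:comparison} describes the transplantation and estimates its fluctuations. Theorem \ref{thm:main} is proved in Section \ref{sec:proof}. Section \ref{sec:shell} shows that a spherical shell does better than the ball for two unequal cells, in every dimension $d\ge2$.

\section{Minimal partitions of the ball}\label{sec:ball}

\subsection{Notation}

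We use the theory of sets of finite perimeter as presented in \cite{Maggi}. Order the cells so that $c_n$ is the largest fraction, and put
\[
m=n-1,\quad \kappa=\min_ic_i,\quad c_*=c_1+\dots+c_m,\quad P(\Omega)=\frac{PI(\Omega,\bc)}{c_*v_d\sqrt d},\quad P_0=P(B).
\]
The letter $C$ denotes a positive absolute constant and $M$ a quantity of the form $\Lambda^C$. Both may change from line to line. Since $\Lambda\ge2$, $M$ absorbs absolute constants. In Sections \ref{sec:ball}--\ref{sec:proof} we assume $d\ge\Lambda^{C_0}$, where $C_0$ is chosen last. Thus, for a fixed $\alpha>0$, a quantity $Md^{-\alpha}$ is smaller than any of the finitely many thresholds of the form $1/M$ which appear below.

Write $x=(x',x'')\in\R^m\times\R^{d-m}$. A set is called \emph{invariant} if it is preserved by the rotations of $x''$. Invariant subsets of $B$ are described by the coordinates
\[
y=\sqrt d\,x'/|x|\in\R^m,\qquad s=|x|^d\in(0,1).
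\]
In these coordinates $dx/v_d$ becomes $\gamma_d(y)\,dy\,ds$, where $\gamma_d$ is the probability density proportional to $(1-|y|^2/d)_+^{(d-m-2)/2}$. Let $\gamma$ be the standard Gaussian density on $\R^m$. We use the same letters for the associated measures. A direct expansion gives
\begin{equation}\label{eq:gauss}
|\nabla^k\log(\gamma_d/\gamma)(y)|\le Md^{-1/2}\qquad(|y|\le d^{1/8},\ k=0,1,2).
\end{equation}
The even moments of $|y|$ under $\gamma_d$ are at most the Gaussian ones. Integrating $e^{|y|^2/4}$ gives
\begin{equation}\label{eq:tail}
\max\{\gamma(|y|\ge r),\gamma_d(|y|\ge r)\}\le2^{m/2}e^{-r^2/4}.
\end{equation}

Let $E\subset B$ be invariant with finite perimeter, and let $(\nu_y,\nu_s)$ be its unit normal in the coordinates $(y,s)$. Its perimeter measure, divided by $v_d\sqrt d$, becomes
\begin{equation}\label{eq:per}
\mu_E=s^{-1/d}\Big(|\nu_y|^2-\frac{(y\cdot\nu_y)^2}{d}+d\,s^2\nu_s^2\Big)^{1/2}\gamma_d(y)\,\Hm^m|_{\partial^*E}.
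\end{equation}
Denote by $E^s\subset\R^m$ the slice at level $s$. For $G\subset\R^m$ put
\[
p(G)=\int_{\partial^*G}\big(1-(y\cdot\nu)^2/d\big)^{1/2}\gamma_d\,d\Hm^{m-1}.
\]
Then $\sqrt d\,p(G)$ is the perimeter of the corresponding subset of $S^{d-1}$ for the uniform probability measure $\sigma$. Slicing \eqref{eq:per} gives, for Borel $\psi\ge0$ and almost all $s,s'$,
\begin{equation}\label{eq:slicing}
\int_0^1\psi(s)p(E^s)\,ds\le\int\psi(s)\,d\mu_E,\qquad
\gamma_d(E^s\triangle E^{s'})\le\frac{\mu_E(B)}{\sqrt d\,\min(s,s')}.
\end{equation}

\subsection{Symmetry and size of the cells}

The first lemma adapts the reflection argument of White and Hutchings for bubble clusters \cite{Hutchings}.

\begin{lem}\label{lem:sym}
The ball has a minimal partition $(E_1,\dots,E_n)$ whose cells are invariant.
\end{lem}

\emph{Proof:} Suppose that a hyperplane through $0$ bisects all cells of a minimal partition. Reflecting either half gives an admissible partition. The mean of the two resulting perimeters is at most the original one, so both new partitions are minimal. By the Borsuk--Ulam theorem, the normal of a bisecting hyperplane can be found in any subspace of dimension at least $n$. We repeat the operation with $d-m$ mutually orthogonal normals. After a rotation we obtain a minimal partition $(E_i)$ preserved by $(x',x'')\mapsto(x',-x'')$. Hence $u^\perp$ bisects all its cells for every unit vector $u=(0,u'')$.

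Every minimal partition $(\tilde E_i)$ has Lagrange multipliers. Indeed, the map $Y\mapsto(\int_{\tilde E_i}\di Y)_{i\le m}$ sends $C_c^\infty(B;\R^d)$ onto $\R^m$, since no nontrivial combination of the $1_{\tilde E_i}$, $i\le m$, is constant. So the first variation of the perimeter is bounded by a constant times the integral of $|Y|$ over the interfaces, and blow-ups of the interfaces are stationary.

At almost every point $x$ of the interfaces of $(E_i)$ we have $x''\ne0$, and the blow-up is a single hyperplane $\nu^\perp$. Suppose that $\nu''$ is not parallel to $x''$. As $d-m\ge3$, there is a unit vector $u=(0,u'')\perp x$ with $0<|u\cdot\nu|<1$. Reflection across $u^\perp$ gives a minimal partition whose blow-up at $x$ consists of two half-hyperplanes whose conormals do not cancel. This is not stationary. Thus $\nu''$ is parallel to $x''$ almost everywhere, and the derivative of $1_{E_i}$ along any rotation field of $x''$ vanishes. \hfill$\square$

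\medskip
We fix this partition and put
\[
\mu=\frac1{c_*}\sum_{i=1}^n\mu_{E_i},\qquad \pi(s)=\frac1{c_*}\sum_{i=1}^np(E_i^s).
\]
The total mass of $\mu$ is $P_0$. The next estimates are relative to the size of each cell, which is what allows very small fractions.

\begin{lem}\label{lem:size}
We have $1/C\le P_0\le M$, and $\pi(s)\ge1/C$ for almost every $s>1/2$. There are disjoint sets $F_1,\dots,F_m\subset\R^m$ and a nonincreasing function $e(s)=\min\{1/\kappa,M/(s\sqrt d)\}$ such that, for $i\le m$ and almost every $s$,
\[
p(F_i)\le Mc_i,\qquad\gamma_d(E_i^s\triangle F_i)\le c_i\,e(s),\qquad\int_0^1\big(e(s)+e(s)^{1/4}\big)ds\le Md^{-1/8}.
\]
In particular $|\gamma_d(F_i)/c_i-1|\le Md^{-1/8}$.
\end{lem}

\emph{Proof:} {\bf Step 1: The perimeter of one cell.} Fix $i\le m$. Choose $j\neq i$ such that the interface between $E_i$ and $E_j$ has area at least $\Per_B(E_i)/n$. Put $G=E_i\cup E_j$ and $\theta=c_i/(c_i+c_j)\ge\kappa$.

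A cap of normalized measure $\theta$ in $S^{d-m-1}$ has normalized perimeter at most $M\sqrt d\,\theta$. This is clear for $\theta\ge1/2$. Otherwise the cap is $\{\xi_1>h\}$ with $0<h\le M/\sqrt d$, and the density of $\xi_1$ changes by a bounded factor on $[h,h+1/(M\sqrt d)]$.

Let $K$ be the set of $x$ such that $x''/|x''|$ lies in this cap. Since $G$ is invariant, replacing $E_i,E_j$ by $G\cap K$ and $G\setminus K$ preserves the volumes. By minimality the new interface is at least as large as the one removed, so
\[
\frac{\Per_B(E_i)}n\le M\sqrt d\,\theta\int_G\frac{dx}{|x''|}\le M\sqrt d\,\theta\big(2|G|+4v_mv_{d-m}2^{m-d}\big).
\]
Here the integral was split at $|x''|=1/2$. Since $v_mv_{d-m}\le(2\sqrt d)^mv_d$, the last term in the bracket is at most $\kappa v_d\le|G|$. Therefore $\mu_{E_i}(B)\le Mc_i$. As $\Per_B(E_n)\le\sum_{i\le m}\Per_B(E_i)$, we also get $P_0\le M$.

{\bf Step 2: Slices.} By \eqref{eq:slicing} the integral of $\sum_{i\le m}p(E_i^s)/c_i$ is at most $M$. Choose a level $s_1\in(1/2,1)$ at which this sum is at most $M$ and the second inequality in \eqref{eq:slicing} holds for almost every $s$. The sets $F_i=E_i^{s_1}$ satisfy the stated bounds. The integral bound follows from the formula for $e$, and the last assertion from $\int_0^1\gamma_d(E_i^s)ds=c_i$.

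For $s>1/2$ and $i\le m$ we now have $c_i/2\le\gamma_d(E_i^s)\le3c_i/2\le3/4$. The isoperimetric inequality on the sphere gives $p(E_i^s)\ge c_i/C$. Hence $\pi(s)\ge1/C$, and $P_0\ge1/C$ by \eqref{eq:slicing}. \hfill$\square$

\subsection{Volume corrections}

We need Almgren's volume-fixing variations (see \cite[Chapter 29]{Maggi}) with bounds that are polynomial in $\Lambda$. Given a family $\varphi_t$ of diffeomorphisms of $\R^m$, we deform an invariant set by applying $\varphi_t$ to each slice. For functions $w_1,\dots,w_m:\R^m\to[0,1]$ define
\[
J_t=\frac{\gamma_d\circ\varphi_t}{\gamma_d}\det\nabla\varphi_t,\qquad V^w(t)=\Big(\frac1{c_i}\int w_iJ_t\,d\gamma_d\Big)_{i\le m}.
\]
If $w_i$ is the average over $s$ of the indicator functions of the slices of a cell, then $c_iV_i^w(t)$ is the volume fraction of the deformed cell.

\begin{lem}\label{lem:fields}
There are an integer $10\le L\le M$, a number $2\le M_0\le M$ and diffeomorphisms $\varphi_t$, for $t\in\R^m$ with $|t|\le1/M_0$, equal to the identity outside $D=\{|y|<L\}$, such that:
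\begin{enumerate}[label=(\alph*),topsep=2pt,noitemsep]
\item $\gamma_d(\R^m\setminus D)\le\kappa^3$ and $|\varphi_t(y)-y|\le M|t|$.
\item If $\|w_i-1_{F_i}\|_{L^1(\gamma_d)}\le c_i/M_0$ for all $i\le m$, then $\|\nabla V^w(t)-\mathrm{Id}\|\le1/4$ and $\|\nabla^2V^w(t)\|\le M$.
\item The deformation sends $\mu_E$ to the image of $\Theta_t\mu_E$, where $\Theta_0=1$, $\Theta_t\ge1/2$, $\Theta_t=1$ for $y\notin D$, and the first two derivatives of $\Theta_t$ in $t$ are bounded by $M$. The same holds for the measure defining $p(G)$.
\end{enumerate}
The first two derivatives of $J_t$ in $t$ are also bounded by $M$.
\end{lem}

\emph{Proof:} Let $\zeta$ be a small absolute multiple of $n^{-2}$. Choose $L$ so that the bound \eqref{eq:tail} at $r=L-1$ is at most $\zeta\kappa^3$. Take $\chi\in C_c^\infty(D;[0,1])$ with $\chi=1$ for $|y|\le L-1$ and $|\nabla\chi|\le2$. By \eqref{eq:gauss} and Lemma \ref{lem:size}, the function $u_i=\chi1_{F_i}$ has Gaussian total variation at most $Mc_i$. Moreover $\int u_i\,d\gamma$ and $\int u_i^2\,d\gamma$ both equal $c_i(1+O(\zeta))$.

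Let $T_r$ be the Ornstein--Uhlenbeck semigroup. We use the standard bounds
\[
\|\nabla^kT_ru\|_\infty\le C(e^{2r}-1)^{-k/2}\|u\|_\infty\quad(k=1,2),\qquad\|T_ru-u\|_{L^1(\gamma)}\le C\sqrt r\int\gamma\,d|\nabla u|,
\]
the second of which is due to Ledoux \cite{Ledoux}. Fix $\varepsilon=1/M$ such that $\|T_\varepsilon u_i-u_i\|_{L^1(\gamma)}\le\zeta c_i$ for all $i\le m$, and put
\[
Y_j=-\chi\int_\varepsilon^\infty\nabla T_ru_j\,dr.
\]
The integral is bounded by $C$, and $\|Y_j\|_{C^1}\le M$. Since $\di(\gamma\nabla T_ru)=\gamma\,\partial_rT_ru$, we have
\[
\di(\gamma Y_j)=\gamma\Big[\chi\Big(T_\varepsilon u_j-\int u_j\,d\gamma\Big)+O(|\nabla\chi|)\Big].
\]
The symmetry of $T_\varepsilon$ and the disjointness of the $F_i$ give
\[
\frac1{c_i}\int_{F_i}\di(\gamma Y_j)\,dy=\frac1{c_i}\Big[\int u_jT_\varepsilon u_i\,d\gamma-\int u_i\,d\gamma\int u_j\,d\gamma\Big]+O(\zeta)=\delta_{ij}-c_j+O(\zeta).
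\]
By \eqref{eq:gauss} the same holds with $\gamma_d$ on the left. The matrix $(\delta_{ij}-c_j)$ has inverse $(\delta_{ij}+c_j/c_n)$, of norm at most $2n$. Replacing the $Y_j$ by linear combinations, we may therefore assume that
\[
\frac1{c_i}\int_{F_i}\di(\gamma_dY_j)\,dy=\delta_{ij},\qquad\|Y_j\|_{C^1}\le M.
\]

Set $\varphi_t=\mathrm{id}+\sum_jt_jY_j$. Then (a) holds. For $|t|\le1/M$ the bounds on $J_t$ follow from \eqref{eq:gauss}. Since $\partial_{t_j}J_t=\di(\gamma_dY_j)/\gamma_d$ at $t=0$, (b) holds for $M_0$ large enough. Finally, by \eqref{eq:per} and the area formula,
\[
\Theta_t=J_t\Big(\frac{Q_t+d\,s^2\nu_s^2}{Q_0+d\,s^2\nu_s^2}\Big)^{1/2},\qquad Q_t=|z_t|^2-\frac{(\varphi_t(y)\cdot z_t)^2}d,\quad z_t=(\nabla\varphi_t)^{-T}\nu_y.
\]
On $D$ the first two derivatives of $Q_t$ in $t$ are at most $M|\nu_y|^2\le MQ_0$. This proves (c); for $p(G)$ take $\nu_s=0$. \hfill$\square$

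\medskip
Write $\one=(1,\dots,1)\in\R^m$. Volumes will be restored using the following fact about a continuous map $W$ from $\{|t|\le2\varepsilon\}$ to $\R^m$:
\begin{equation}\label{eq:brouwer}
|W(t)-\one-t|\le\varepsilon+|t|/2\ \text{ for all }t\quad\Longrightarrow\quad W(t)=\one\ \text{ for some }t.
\end{equation}
It is Brouwer's theorem for the map $t\mapsto t+\one-W(t)$. A first consequence is that the interfaces do not concentrate near $\partial B$.

\begin{lem}\label{lem:layer}
For $0<r\le1$ we have $\mu(\{s\ge1-r\})\le Mr$.
\end{lem}

\emph{Proof:} Since $P_0\le M$, we may assume $r\le1/M$. Restrict the partition to $\{s<1-r\}$ and dilate it to fill $B$. Its normalized perimeter is at most $(P_0-\mu(\{s\ge1-r\}))/(1-r)$. The functions $w_i=(1-r)^{-1}\int_0^{1-r}1_{E_i^s}ds$ satisfy the hypothesis of Lemma \ref{lem:fields}(b). Also $|V^w(0)-\one|\le Mr$, because $\gamma_d(E_i^s)\le2c_i$ for $s>1/2$. By \eqref{eq:brouwer} the volumes are restored with $|t|\le Mr$. Minimality gives
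\[
(1-r)P_0\le(1+Mr)\big(P_0-\mu(\{s\ge1-r\})\big),
\]
and the claim follows. \hfill$\square$

\section{Comparison with a convex set}\label{sec:comparison}

\subsection{A radial expansion}\label{sec:radial}

Let $\Omega$ be open and convex with $|\Omega|=v_d$, let $X$ be uniform in $\Omega$, and put $\Var(\Omega)=\E|X-\E X|^2$. Place the origin at a minimum point of $z\mapsto\E|X-z|$. Then $\E[X/|X|]=0$, which forces $0\in\Omega$. Let $f$ be the $d$-th power of the radial function of $\Omega$. It is continuous and positive on $S^{d-1}$, and
\begin{equation}\label{eq:center}
\int f\,d\sigma=1,\qquad\int\xi f(\xi)\,d\sigma(\xi)=0,\qquad\E|X|\le\Var(\Omega)^{1/2}.
\end{equation}
The distribution function of $|X|^d$ is $\tau\mapsto\int_0^\tau\sigma(f>u)\,du$. Let $\tau(s)$, $0<s<1$, be its inverse, and define
\[
A_s=\{f>\tau(s)\},\qquad a(s)=\sigma(A_s),\qquad\lambda(s)=\Big(\frac s{\tau(s)}\Big)^{1/d},\qquad\delta=\int_0^1(1-\lambda)\,ds.
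\]
The function $a$ is positive and nonincreasing, and $\tau'=1/a$ outside a countable set. Hence $\tau$ is convex, $\lambda$ is nonincreasing, and $a\le\lambda^d\le1$.

The number $\delta$ will measure the gain in perimeter. It controls the asymmetry. Indeed, if $\theta=|\Omega\setminus B|/v_d>0$, then $\tau(1-\theta)=1$, so $\lambda\le1-\theta/d$ on $(1-\theta,1)$. Also $1-\lambda\le\log(1/\lambda)$. Therefore
\begin{equation}\label{eq:delta}
\frac{\mathcal A(\Omega)^2}{4d}\le\delta\le\E\log|X|+\frac1d\le\frac12\log\Var(\Omega)+\frac1d.
\end{equation}

For a function $g$ on $S^{d-1}$ and $R\in SO(d)$, let $\Pi_Rg(y)$ be the mean of $g(R\xi)$ over the sphere $\{\xi\in S^{d-1}:\sqrt d\,\xi'=y\}$. Put
\[
g^s=1_{A_s}/a(s),\qquad h_R(y,s)=\Pi_Rg^s(y).
\]
For every $(y,s)$ the average of $h_R(y,s)$ over $R$ is $1$. Note also that $\int_0^1g^s\,ds=f$.

\begin{prop}\label{prop:transplant}
Let $(G_i)$ be an invariant partition of $B$ into sets of finite perimeter. If $\int_{G_i}h_R\,d\gamma_d\,ds=c_i$ for $i\le m$, then
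\[
P(\Omega)\le\frac1{c_*}\sum_{i=1}^n\int\lambda(s)h_R(y,s)\,d\mu_{G_i}.
\]
\end{prop}

\emph{Proof:} The map $\Psi(x)=x/\lambda(|x|^d)$ is locally bi-Lipschitz from $B$ onto a ball containing $\Omega$. Its Jacobian determinant is $1/a$, and $R\Psi(x)\in\Omega$ exactly when $Rx/|x|\in A_s$. The sets $\omega_i=\Omega\cap R\Psi(G_i)$ form a partition of $\Omega$. By invariance $|\omega_i|=v_d\int_{G_i}h_R\,d\gamma_d\,ds$, so this partition is admissible.

The map $\Psi$ stretches tangential directions by $1/\lambda$, and the radial direction by $\lambda^{d-1}/a\ge1/\lambda$. So it multiplies the area of any hypersurface element by at most $\lambda^{2-d}\cdot\lambda^{d-1}/a=\lambda/a$. On the countably many spheres where $\Psi$ is not differentiable, a rectifiable set is almost everywhere tangent to the sphere, and the factor is $\lambda^{1-d}\le\lambda/a$. Thus
\[
\Per_\Omega(\omega_i)\le\int_{B\cap\partial^*G_i}\lambda(s)\,g^s(Rx/|x|)\,d\Hm^{d-1}(x).
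\]
The measure on the right is invariant, so we may average the integrand over the rotations of $x''$. \hfill$\square$

\subsection{Averages over rotations}

From now on $R$ is uniformly distributed in $SO(d)$. For a function on $\R^m$ put
\[
\|\psi\|_*=\|\psi\|_{L^2(\gamma_d)}+\sup_D|\psi|+\sup_D|\nabla\psi|.
\]
Let $g=\sum_\ell g_\ell$ be the expansion of $g\in L^2(\sigma)$ in spherical harmonics, and let $(x)_\ell=x(x+1)\cdots(x+\ell-1)$. Lieb's sharp Hardy--Littlewood--Sobolev inequality \cite{Lieb}, in the form given by Beckner \cite{Beckner}, states that for $q>2$ and $q'=q/(q-1)$,
\begin{equation}\label{eq:HLS}
\sum_{\ell\ge0}\frac{((d-1)/q)_\ell}{((d-1)/q')_\ell}\,\|g_\ell\|_{L^2(\sigma)}^2\le\|g\|_{L^{q'}(\sigma)}^2.
\end{equation}

\begin{lem}\label{lem:smooth}
There is $1\le N\le M$ such that, for $4\le q\le q_*:=(d-1)/N$,
\[
\big(\E\|\Pi_Rg_1\|_*^4\big)^{1/4}\le M\sqrt{\frac qd}\,\|g\|_{q'},\qquad
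\Big(\E\Big(\sum_{\ell\ge2}\|\Pi_Rg_\ell\|_*\Big)^2\Big)^{1/2}\le M\,\frac qd\,\|g\|_{q'}.
\]
\end{lem}

\emph{Proof:} Write $[x]_\ell=(x)_\ell/\ell!=\prod_{j=1}^\ell(1+(x-1)/j)$. For $x,z\ge1$ we have $[x]_\ell[z]_\ell\le[xz]_\ell$. Moreover $[x]_\ell$ is nondecreasing in $\ell$, $[x]_\ell\ge(x/\ell)^\ell$ and $[2]_\ell=\ell+1$.

{\bf Step 1: Polynomials.} Let $Q$ be a polynomial on $\R^m$ of degree at most $\ell$, where $\ell\ge1$. The uniform measure on a ball of $\R^m$ is the projection of the uniform measure on a sphere of $\R^{m+2}$. On this sphere the polynomials of degree at most $\ell$ form a rotation invariant space of dimension at most $[m+3]_\ell$. Hence the maximum of $Q^2$ on the ball is at most $[m+3]_\ell$ times its mean. Since $\gamma_d$ is radially nonincreasing, it is a mixture of uniform measures on centered balls, and we get
\[
\sup_{|y|\le r}Q^2\le\frac{[m+3]_\ell}{\gamma_d(|y|\ge r)}\,\|Q\|_{L^2(\gamma_d)}^2.
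\]
By \eqref{eq:gauss}, $\gamma_d(|y|\ge1)\ge1/4$ and $\gamma_d(|y|\ge L)\ge e^{-L^2}$. Chebyshev's growth bound on lines through $0$ gives $\sup_D|Q|\le(2L)^\ell\sup_{|y|\le1}|Q|$. Taking $r=1$ and $r=L$, we find
\[
\sup_DQ^2\le[m+3]_\ell\min\{(16L^2)^\ell,e^{L^2}\}\|Q\|^2_{L^2(\gamma_d)}\le[m+3]_\ell[16L^4]_\ell\|Q\|^2_{L^2(\gamma_d)}.
\]
For the last inequality use the first term of the minimum if $\ell\le L^2$ and the second otherwise. Markov's inequality on a ball \cite{Kellogg} gives $\sup_D|\nabla Q|\le\ell^2\sup_D|Q|$. Thus
\[
\|Q\|_*^2\le(\ell+1)^4[m+3]_\ell[16L^4]_\ell\|Q\|_{L^2(\gamma_d)}^2.
\]

{\bf Step 2: One degree.} The function $\Pi_Rg_\ell$ is the orthogonal projection of $g_\ell\circ R$ onto the invariant harmonics of degree $\ell$. These are polynomials of degree at most $\ell$ in $y$, so they form a space of dimension at most $[m+1]_\ell$. The space of all harmonics of degree $\ell$ is irreducible and has dimension at least $[d-1]_\ell$. By Schur's lemma,
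\[
\E\|\Pi_Rg_\ell\|^2_{L^2(\gamma_d)}\le\frac{[m+1]_\ell}{[d-1]_\ell}\|g_\ell\|_2^2.
\]
With $N=2^{10}L^4(m+1)(m+3)$, Step 1 gives
\[
(\ell+1)^2\,\E\|\Pi_Rg_\ell\|_*^2\le\frac{(N)_\ell}{(d-1)_\ell}\|g_\ell\|_2^2.
\]

{\bf Step 3: Summation.} Since $N\le(d-1)/q$, for $\ell\ge2$ we have
\[
\frac{(N)_\ell}{(d-1)_\ell}\le\Big(\frac{(N+1)q}{d-1}\Big)^2\frac{((d-1)/q)_\ell}{((d-1)/q')_\ell}.
\]
The second estimate follows from the Cauchy--Schwarz inequality and \eqref{eq:HLS}.

For the first one write $g_1(\xi)=b\cdot\xi$. By \eqref{eq:HLS}, $|b|^2/d=\|g_1\|_2^2\le q\|g\|_{q'}^2$. It remains to note that $\Pi_Rg_1(y)=(R^Tb)'\cdot y/\sqrt d$ and $\E|(R^Tb)'|^4\le3m^2|b|^4/d^2$. \hfill$\square$

\medskip
We apply the lemma to $g^s$. If $a(s)\ge1/2$, we take $q=4$ and subtract the constant $1/a$, which leaves a function of norm at most $2(1-a)^{3/4}$. If $a(s)<1/2$, we take $q=\min\{4+\log(1/a),q_*\}$, so that $\|g^s\|_{q'}=a^{-1/q}\le Ca^{-1/q_*}$. In both cases
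\begin{equation}\label{eq:beta}
\big(\E\|\Pi_Rg_1^s\|_*^4\big)^{1/4}\le M\beta_1(s),\qquad\Big(\E\Big(\sum_{\ell\ge2}\|\Pi_Rg^s_\ell\|_*\Big)^2\Big)^{1/2}\le M\beta_2(s),
\end{equation}
where
\[
\beta_j=d^{-j/2}(1-a)^{3/4}\big(4+\log(1/a)\big)^{j/2}a^{-1/q_*}.
\]
The functions $\beta_j$ are nondecreasing in $s$. The next lemma compares them with the gain $\delta$.

\begin{lem}\label{lem:beta}
If $\Var(\Omega)\le1+N^{-3}$, then $\E|X|^{32N}\le C$ and
\[
\int_0^1\beta_1\,ds\le C\sqrt\delta,\qquad\int_0^1\beta_2\,ds\le C\sqrt\delta\,\big(d^{-1/2}+\delta^{1/4}\big).
\]
\end{lem}

\emph{Proof:} {\bf Step 1: Moments.} As $\mathbb P(|X|\le r)\le r^d$, we have $\E(1-|X|)_+\le1/d$. By \eqref{eq:center}, $\E\big||X|-1\big|\le N^{-3}+2/d\le2N^{-3}$. The inequality of Carbery and Wright \cite[Theorem 1]{CW} says that, for a polynomial $Q$ of degree two, a uniform point $X$ of a convex body and $r\ge1$,
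\[
(\E|Q(X)|^r)^{1/r}\le Cr^2\big(\E|Q(X)|^{1/2}\big)^2.
\]
For $Q(x)=|x|^2-1$ the last factor is at most $\E\big||X|-1\big|\,\E(|X|+1)\le CN^{-3}$. Taking $r=16N$ gives $\E|X|^{32N}\le(1+C/N)^{16N}\le C$.

{\bf Step 2: Pointwise bounds.} If $\delta=0$ then $a\equiv1$ and $\beta_j\equiv0$, so assume $\delta>0$. Put
\[
r=1-s,\quad\hat s=1-\frac r2,\quad w=\frac1{a(s)}-1,\quad v=\frac1d\log\Big(1+\frac{wr}2\Big),\quad k=a(s)^{-1/q_*}.
\]
By convexity $\tau(\hat s)\ge s+r/(2a(s))=\hat s+wr/2$. This has two consequences.

First, $1/a(s)\le2\tau(\hat s)/r$. Since $q_*\ge32$ and $d/q_*\le2N$, Step 1 gives
\[
\int_0^1k^8ds\le\Big(\int_0^1(2/r)^{16/q_*}dr\Big)^{1/2}\big(2\,\E|X|^{16d/q_*}\big)^{1/2}\le C.
\]

Second, $\lambda(\hat s)\le e^{-v}$. As $1-\lambda$ is nondecreasing,
\[
\int_0^1(1-e^{-v})\,ds\le2\delta,\qquad1-e^{-v}\le2\delta/r.
\]
If $r\ge4d\delta$, the last bound gives $v\le4\delta/r\le1/d$, and therefore $w\le16d\delta/r^2$.

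{\bf Step 3: Integration.} For $j=1,2$ we have $d^{j/2}\beta_j\le C\min\{w^{3/4},w^{1/4}\}$. By the bound on $w$ and the change of variable $r=\sqrt{d\delta}\,r'$, the region $r\ge4d\delta$ contributes at most $Cd^{-j/2}\sqrt{d\delta}$ to $\int\beta_j$.

In the region $r<4d\delta$ we use $1/a\le(2/r)e^{dv}$, which gives
\[
\beta_j\le d^{-j/2}k\,\big(4+\log(2/r)\big)+kv^{j/2}.
\]
The function $k(4+\log(2/r))$ has norm at most $C$ in $L^2(0,1)$. So the first term again contributes at most $Cd^{-j/2}\sqrt{d\delta}$. Next, $v\le e^v(1-e^{-v})$ and $e^v\le a^{-1/d}\le k$. Hence
\[
kv^{1/2}\le k^2(1-e^{-v})^{1/2},\qquad kv\le k^2(1-e^{-v})^{3/4}.
\]
By H\"older's inequality their integrals are at most $C\delta^{1/2}$ and $C\delta^{3/4}$. \hfill$\square$

\section{Proof of the main result}\label{sec:proof}

\subsection{Sets with small moment of inertia}

\begin{prop}\label{prop:near}
There is $\varepsilon_0$ with $1/M\le\varepsilon_0\le N^{-3}$ such that $\Var(\Omega)\le1+\varepsilon_0$ implies $P(\Omega)\le P_0-\delta/M$. If $\Var(\Omega)=1+\varepsilon_0$, then $P(\Omega)\le P_0-1/M$.
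\end{prop}

\emph{Proof:} Put $\vartheta=d^{-1/8}+\delta^{1/4}$. Until $\varepsilon_0$ is chosen in Step 4 we only use $\Var(\Omega)\le1+N^{-3}$, so the constants do not depend on $\varepsilon_0$.

{\bf Step 1: Fluctuations of the density.} Let $\bar\mu$ be the measure on $(0,1)$ obtained by adding $(2+e(s))\,ds$ to the image of $\mu$ under $s$. By Lemmas \ref{lem:size} and \ref{lem:layer}, $\bar\mu([1-r,1))\le Mr$. Hence $\int\beta\,d\bar\mu\le M\int\beta\,ds$ for every nondecreasing $\beta\ge0$. Define the random variables
\[
H_1=\int\|\Pi_Rg_1^s\|_*\,d\bar\mu(s),\qquad H_2=\int\sum_{\ell\ge2}\|\Pi_Rg_\ell^s\|_*\,d\bar\mu(s),\qquad H=H_1+H_2.
\]
Minkowski's inequality, \eqref{eq:beta} and Lemma \ref{lem:beta} give
\begin{equation}\label{eq:H}
\E H_1^4\le M\delta^2,\qquad\E H_2^2\le M\vartheta^2\delta.
\end{equation}

Set $\eta(y,s)=\sum_{\ell\ge1}\Pi_Rg_\ell^s(y)$ for $y\in D$, and $\eta=h_R-1$ for $y\notin D$. For almost every $R$ the series converges in $C^1(\overline D)$ for $\bar\mu$-almost every $s$. For such $s$ we have $h_R=1+\eta$ for almost every $y$. Since $A_s$ is open, $h_R(\cdot,s)$ is lower semicontinuous, and so $0\le h_R\le1+\eta$ for \emph{every} $y$. We may therefore use $1+\eta$ in place of $h_R$ in Proposition \ref{prop:transplant}. Finally, $\E\eta(y,s)=0$ for every $(y,s)$; in $D$ this follows by termwise integration, which \eqref{eq:beta} justifies.

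{\bf Step 2: Volume errors.} Let $V=V^w$ with $w_i=\int_0^1 1_{E_i^s}ds$. Then $V(0)=\one$ and Lemma \ref{lem:fields}(b) applies. The partition $(E_i)$ deformed by $\varphi_t$ satisfies the hypothesis of Proposition \ref{prop:transplant} if $V(t)+Z(t)=\one$, where
\[
Z_i(t)=\frac1{c_i}\int_0^1\int_{E_i^s}\eta(\varphi_t(y),s)J_t(y)\,d\gamma_d\,ds.
\]
The map $Z$ is continuous, and $|Z(t)-Z(0)|\le M|t|H$, because $\gamma_d(E_i^s)\le c_i(2+e(s))$.

To estimate $Z(0)$, split an integral over $G\subset\R^m$ into its parts in $D$ and outside $D$. By Lemma \ref{lem:fields}(a), $\gamma_d(G\setminus D)^{1/2}\le\gamma_d(G)^{1/4}\kappa^{3/4}$. Hence
\begin{equation}\label{eq:split}
\frac1{c_i}\int_G|\psi|\,d\gamma_d\le(\theta+\theta^{1/4})\|\psi\|_*\qquad\text{if }\gamma_d(G)\le\theta c_i.
\end{equation}
So the degrees $\ell\ge2$ contribute at most $2H_2$ to $|Z_i(0)|$.

For the degree one, the choice of the origin in \eqref{eq:center} gives $\int_0^1g_1^s\,ds=f_1=0$. We may thus subtract $1_{F_i}$ from $1_{E_i^s}$ in this term. By \eqref{eq:split} its contribution is at most
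\[
\int_0^1\big(e(s)+e(s)^{1/4}\big)\|\Pi_Rg_1^s\|_*\,ds.
\]
Since $e$ is nonincreasing and $\beta_1$ is nondecreasing, Chebyshev's integral inequality bounds the $L^2$ norm of this random variable by $M\int(e+e^{1/4})\int\beta_1\le Md^{-1/8}\sqrt\delta$. Altogether,
\begin{equation}\label{eq:Z}
\E|Z(0)|^2\le M\vartheta^2\delta.
\end{equation}

{\bf Step 3: An admissible competitor.} Let $\mathcal G$ be the event $H+|Z(0)|\le1/M_1$. Here $M_1\le M$ is chosen so that, on $\mathcal G$, we have $|Z(t)-Z(0)|\le|t|/4$ and $2|Z(0)|\le1/M_0$. By \eqref{eq:H}, \eqref{eq:Z} and Markov's inequality,
\begin{equation}\label{eq:bad}
\mathbb P(\mathcal G^c)\le M\vartheta^2\delta.
\end{equation}
On $\mathcal G$, \eqref{eq:brouwer} provides $t$ with $V(t)+Z(t)=\one$ and $|t|\le2|Z(0)|$. Proposition \ref{prop:transplant} then gives
\begin{equation}\label{eq:three}
P(\Omega)\le\int\Theta_t\,d\mu-\int(1-\lambda)\Theta_t\,d\mu+\int\lambda\,\eta(\varphi_t(y),s)\,\Theta_t\,d\mu.
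\end{equation}

We bound the three terms in turn. Since $\|\nabla V(0)-\mathrm{Id}\|\le1/4$, there is $b\in\R^m$, independent of $R$, with $|b|\le M$ and such that $\int\Theta_t\,d\mu-b\cdot V(t)$ is critical at $t=0$. Therefore
\[
\int\Theta_t\,d\mu\le P_0+b\cdot(V(t)-\one)+M|t|^2\le P_0-b\cdot Z(0)+M|t|(H+|t|).
\]
By \eqref{eq:slicing}, Lemma \ref{lem:size} and the monotonicity of $\lambda$,
\[
\int(1-\lambda)\Theta_t\,d\mu\ge\frac12\int_{1/2}^1(1-\lambda)\pi\,ds\ge\frac\delta{C_1}
\]
for an absolute constant $C_1$. The last term in \eqref{eq:three} is at most $\int\lambda\eta\,d\mu+M|t|H$. Thus, on $\mathcal G$,
\begin{equation}\label{eq:good}
P(\Omega)-P_0+\frac\delta{C_1}\le U+M|Z(0)|\big(H+|Z(0)|\big),\qquad U=\int\lambda\eta\,d\mu-b\cdot Z(0).
\end{equation}

{\bf Step 4: Averaging.} Since $\eta\ge-1$ and $\E\eta=0$, the variable $U$ is integrable, $\E U=0$, and $U\ge-P_0-M|Z(0)|$. By \eqref{eq:Z} and \eqref{eq:bad},
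\[
\E[U1_{\mathcal G}]=-\E[U1_{\mathcal G^c}]\le M\vartheta^2\delta.
\]
The left side of \eqref{eq:good} does not depend on $R$. Integrating over $\mathcal G$ and using \eqref{eq:H} and \eqref{eq:Z}, we obtain
\[
\mathbb P(\mathcal G)\Big(P(\Omega)-P_0+\frac\delta{C_1}\Big)\le M\vartheta\delta.
\]
By \eqref{eq:delta}, $\delta\le\varepsilon_0+1/d$. Choose $\varepsilon_0$ to be a negative power of $\Lambda$, so small that $\mathbb P(\mathcal G)\ge1/2$ and the right side is at most $\delta/(4C_1)$. Then $P(\Omega)\le P_0-\delta/(2C_1)$.

Finally, suppose that $\Var(\Omega)=1+\varepsilon_0$. Since $\tau^{2/d}-1\le\tau^{2/d}(1-\lambda^2)$, Lemma \ref{lem:beta} gives
\[
\varepsilon_0\le\E|X|^2-1\le2\int_0^1\tau^{2/d}(1-\lambda)\,ds\le2(\E|X|^4)^{1/2}\sqrt\delta\le C\sqrt\delta.
\]
Hence $\delta\ge1/M$, which proves the second assertion. \hfill$\square$

\subsection{Sets with large moment of inertia}

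We use the following consequence of the pointwise central limit theorem of Eldan and Klartag \cite[Theorem 1]{EK}.

\begin{thm}[Eldan--Klartag]\label{thm:EK}
There are absolute constants $C$ and $\alpha\in(0,1/8]$ with the following property. Let $k\ge C$ and $m\le k^\alpha$. Every log-concave probability density on $\R^k$ with mean zero and identity covariance has an $m$-dimensional orthogonal marginal $\psi$ such that $|\psi(y)/\gamma(y)-1|\le Ck^{-\alpha}$ for $|y|\le k^\alpha$.
\end{thm}

\begin{prop}\label{prop:far}
If $\Var(\Omega)>1+\varepsilon_0$, then $P(\Omega)\le P_0-1/M$.
\end{prop}

\emph{Proof:} Let $\theta_1/d\ge\dots\ge\theta_d/d$ be the eigenvalues of the covariance matrix of $X$. Cut $\Omega$ into cells of the required volumes by $m$ hyperplanes orthogonal to the first eigenvector. A log-concave density on $\R$ is at most $C$ divided by its standard deviation, so $P(\Omega)\le Cm/(\kappa\sqrt{\theta_1})$. If this is at most $P_0/2$ we are done. We may therefore assume $\log\theta_1\le M$. Let $k$ be the number of indices with $\theta_j>1+\varepsilon_0/2$.

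{\bf Case 1: $k<\sqrt d$.} For $u\in[0,1]$ let $S_u$ multiply the $j$-th eigenvector by $\theta_j^{-u/2}$ if $j\le k$, and fix the other eigenvectors. Put
\[
\rho_u=(\det S_u)^{-1/d}\le e^{M/\sqrt d},\qquad\Omega_u=\rho_uS_u\Omega.
\]
The map $\rho_uS_u$ has determinant $1$ and norm at most $\rho_u$, so its inverse multiplies areas of hypersurfaces by at most $\rho_u$. Hence $P(\Omega)\le\rho_uP(\Omega_u)$.

We have $\Var(\Omega_1)\le\rho_1^2(1+\varepsilon_0/2)<1+\varepsilon_0$. By continuity $\Var(\Omega_u)=1+\varepsilon_0$ for some $u$. Proposition \ref{prop:near} gives $P(\Omega)\le e^{M/\sqrt d}(P_0-1/M)$, which implies the claim.

{\bf Case 2: $k\ge\sqrt d$.} Here $o(1)$ denotes a quantity bounded by $Md^{-\alpha'}$ for some absolute $\alpha'>0$. Project $X-\E X$ onto the first $k$ eigenvectors, normalize the covariance, and apply Theorem \ref{thm:EK}. We obtain an affine map $\Phi:\R^d\to\R^m$, with Lipschitz constant at most $\sqrt{d/(1+\varepsilon_0/2)}$, such that $\Phi(X)$ has a density $\psi$ as in that theorem.

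By \eqref{eq:tail} and the coarea formula, there is a centered ball $D'\supset D$, of radius between $d^{\alpha/3}$ and $d^{\alpha/3}+1$, such that
\[
\gamma_d(\R^m\setminus D')+\int_{\partial D'}\gamma\,d\Hm^{m-1}\le o(1)\kappa.
\]
By \eqref{eq:gauss}, $\psi=(1+o(1))\gamma_d$ on $\overline{D'}$. By \eqref{eq:slicing} and Lemma \ref{lem:size}, there is a level $s_0>d^{-1/4}$ with $\pi(s_0)\le(1+o(1))P_0$ and $\gamma_d(E_i^{s_0}\triangle F_i)\le o(1)c_i$ for $i\le m$.

For $i\le m$ let $w_i$ be the indicator function of $E_i^{s_0}\cap D'$, and put $G_i=\varphi_t(E_i^{s_0}\cap D')$. Let $G_n$ be the rest of $\R^m$. Then $V^w(0)=\one+o(1)$, and $c_i^{-1}\int_{G_i}\psi=V_i^w(t)+o(1)$ uniformly in $t$. By Lemma \ref{lem:fields}(b) and \eqref{eq:brouwer}, there is $t=o(1)$ such that $\int_{G_i}\psi=c_i$ for all $i$. By Lemma \ref{lem:fields}(c),
\[
\sum_{i=1}^n\int_{\partial^*G_i}\psi\,d\Hm^{m-1}\le(1+o(1))c_*\pi(s_0)+o(1)\kappa\le(1+o(1))c_*P_0.
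\]
The sets $\Omega\cap\Phi^{-1}(G_i)$ form an admissible partition of $\Omega$. Their total relative perimeter is at most $v_d$ times the left side times the Lipschitz constant of $\Phi$. Thus
\[
P(\Omega)\le(1+\varepsilon_0/2)^{-1/2}(1+o(1))P_0\le P_0-1/M. \tag*{$\square$}
\]

\emph{Proof of Theorem \ref{thm:main}:} Propositions \ref{prop:near} and \ref{prop:far}, together with \eqref{eq:delta} and $\mathcal A(\Omega)\le2$, give $P(\Omega)\le P_0-\mathcal A(\Omega)^2/(Md)$ in all cases. Since $P_0\le M$, the stated inequality follows for $C_0$ large enough. An open convex set with $\mathcal A(\Omega)=0$ is a ball. \hfill$\square$

\section{Remarks on the convexity assumption}\label{sec:shell}

Conjecture 4.1 of \cite{BO} is written without a convexity constraint, although the conclusions of that paper include one. Some restriction on the domain is necessary. For two unequal cells the optimal interface stays away from the center of the ball, and the volume near the center can be removed without offering a cheaper cut.

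\begin{prop}\label{prop:shell}
Let $d\ge2$ and $c\in(0,1)$ with $c\ne1/2$. There is a spherical shell $\Omega$ of volume $v_d$ such that $I(\Omega,c)>I(B,c)$.
\end{prop}

\emph{Proof:} We may assume $c<1/2$. Put $\beta=(d-1)/d$, and let $\mathcal I(v)$ be the least relative perimeter of a subset of $B$ of volume $v$. For $v<v_d/2$ the minimizers are exactly the lenses $B\cap B(z,r)$ of volume $v$ with $|z|^2=1+r^2$ (see \cite{BS,Ros}). In this range $\mathcal I$ is smooth and $\mathcal I'(v)=(d-1)/r$. The lens is strictly contained in the cone with vertex $z$ over its free boundary, so $v<r\mathcal I(v)/d$. Hence $\mathcal I(v)/v^\beta$ is strictly decreasing.

Write $B_\rho=\rho B$ and $\Omega_\varepsilon=B\setminus\overline{B_\varepsilon}$, and put $v_\varepsilon=c|\Omega_\varepsilon|<cv_d$. By the monotonicity above and scaling, it suffices to show that $I(\Omega_\varepsilon,c)\ge\mathcal I(v_\varepsilon)$ for small $\varepsilon$.

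Let $E_\varepsilon$ be a minimizer for $I(\Omega_\varepsilon,c)$. All lenses of volume at most $cv_d$ avoid a fixed ball $B_{\rho_0}$. For $\varepsilon<\rho_0$ a lens is a competitor in $\Omega_\varepsilon$, so $\Per_B(E_\varepsilon)\le\mathcal I(v_\varepsilon)+O(\varepsilon^{d-1})$. By compactness and lower semicontinuity, every $L^1$ limit point of $E_\varepsilon$ is a lens. Thus $u(\rho)=|E_\varepsilon\cap B_\rho|$ satisfies $u(\rho_0)\to0$ as $\varepsilon\to0$.

For a bounded set $G$ outside $\overline{B_\varepsilon}$, the divergence theorem applied to $x/|x|$ bounds the area of its trace on $\partial B_\varepsilon$ by its perimeter outside $\overline{B_\varepsilon}$. By the isoperimetric inequality, the latter is at least $k_d|G|^\beta$, where $k_d>0$ depends only on $d$.

For small $\varepsilon$ we have $u'(\rho)\le k_du(\rho)^\beta/4$ on a subset of $(\rho_0/2,\rho_0)$ of positive measure. Otherwise integration would give $u(\rho_0)^{1/d}\ge k_d\rho_0/(8d)$. Cutting $E_\varepsilon$ along $\partial B_\rho$ for almost any such $\rho$, we get
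\[
\Per_{\Omega_\varepsilon}(E_\varepsilon)\ge\mathcal I(v_\varepsilon-u(\rho))+k_du(\rho)^\beta-2u'(\rho)\ge\mathcal I(v_\varepsilon)-O(u(\rho))+\frac{k_d}2u(\rho)^\beta.
\]
Since $u(\rho)$ is small and $\beta<1$, the right side is at least $\mathcal I(v_\varepsilon)$. \hfill$\square$

\section{Conclusions}

The results above add two facts to the existence theorems of \cite{BO}:
\begin{itemize}[topsep=2pt,noitemsep]
\item For any number of cells and any volume fractions, the ball is the unique convex solution of \eqref{eq:problem} in every dimension $d\ge(n+\log(1/\min_ic_i))^{C_0}$, and the deficit controls the square of the asymmetry.
\item Among connected Lipschitz domains the ball is not a solution for two unequal cells, in any dimension $d\ge2$.
\end{itemize}
The method uses high dimension to make the volume errors cheaper than the gain from the radial expansion. It does not decide the convex problem in low dimensions, nor in a fixed dimension when the cells become very numerous or very small.

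\end{document}
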